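# A short convex hull proof for the power-based unit commitment problem

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short, self-contained proof of the convex hull theorem of Morales-España, Gentile and Ramos for a single slow- or quick-start unit in power-based unit commitment. The model includes generation limits, minimum up and down times, and startup and shutdown capabilities or trajectories. We show that its constraints form a triangular system: in a suitable order, each variable lies between zero and a nonnegative affine function of the earlier ones. One induction then treats commitment and power variables alike, without the Rajan–Takriti theorem, network flows or total unimodularity. The minimum up time is assumed to be shorter than the horizon. This condition is tacit in the original statement, and an example shows that it cannot be dropped.

**Keywords** Convex hull · Unit commitment (UC) · Minimum up and down times · Tight formulation · Triangular system

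## 1 Introduction

The unit commitment (UC) problem decides when generating units run and how much they produce. It is usually solved by mixed-integer programming, so the constraints of each unit should have as tight a linear relaxation as possible. Morales-España, Gentile and Ramos [7, Theorems 4 and 5] showed that their power-based formulation of one unit, without ramping limits, is the tightest possible: its relaxation is the convex hull of the feasible schedules.

Their proof has two stages. The integrality of the minimum up/down time polytope is quoted from Rajan and Takriti [9]. A lifting lemma then adds the power variables, each lying between zero and a linear function of the commitment variables. A lemma of the same kind is used in the recent work [1, Lemma III.1].

Most of the work lies in the first stage. The proof in [9] builds a convex combination of schedules period by period. Hua and Baldick [4] report flaws in that proof and supply their own. The result is also credited to Malkin [6]; see [5]. Queyranne and Wolsey [8] treat more general bounds on up and down times, using a path formulation and a network dual formulation in cumulative variables. The latter gives the shortest earlier route to the theorem of [7] that we know: change to cumulative variables, recognize a totally unimodular matrix, apply the integrality theorem for such matrices, return to the original variables, and apply the lifting lemma.

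This paper shows that the last of these steps is enough. The startup variable of period $t$ cancels from the minimum up time inequality of that period, which thus becomes an upper bound on the *shutdown* variable in terms of the past. Likewise, the minimum down time inequality becomes an upper bound on the *startup* variable. These inequalities therefore have the same form as the generation limits, and no separate first stage is needed.

This observation is our contribution. The lemma to which we apply it, proved below in a few lines, is an iterated form of the lifting lemmas of [1, 7], and we claim no novelty for it. Triangular systems of this type also occur in toric geometry as untwisted Grossberg–Karshon cubes [2, 3]. The idea of splitting schedules one period at a time comes from [9].

Section 2 lists the notation and Sect. 3 states the model. Section 4 contains the proofs. Section 5 gives two small examples, and Sect. 6 concludes.

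## 2 Nomenclature

We keep the notation of [7]. Periods are indexed by $t\in[1,T]=\{1,\dots,T\}$.

### 2.1 Unit's technical parameters

| Symbol | Meaning |
|---|---|
| $\underline P,\ \overline P$ | Minimum and maximum output, $0\le \underline P\le\overline P$ |
| $SU,\ SD$ | Startup and shutdown capabilities, both at least $\underline P$ |
| $SU^D,\ SD^D$ | Lengths of the startup and shutdown trajectories |
| $P_i^{SU},\ P_i^{SD}$ | Nonnegative outputs along these trajectories |
| $TU,\ TD$ | Minimum up and down times, positive integers |

We assume throughout that $TU\le T-1$, so that the model contains at least one minimum up time inequality; see Sect. 5.2.

### 2.2 Decision variables

| Symbol | Meaning |
|---|---|
| $u_t$ | Commitment status, $t\in[1,T]$ |
| $v_t,\ w_t$ | Startup and shutdown status, $t\in[2,T]$ |
| $p_t$ | Power above $\underline P$ at the end of period $t\in[1,T]$ |
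| $\widehat p_t,\ e_t$ | Total power and total energy, $t\in[1,T]$ |

A variable whose index falls outside its range stands for zero. In particular, $v_t=w_t=0$ for $t\le1$ and for $t>T$.

## 3 Modeling the unit's operation

The constraints in this section are those numbered (4)–(15) in [7].

### 3.1 Basic operating constraints

The generation limits are

$$p_t\le(\overline P-\underline P)u_t-(\overline P-SD)w_{t+1}+(SU-\underline P)v_{t+1}\qquad t\in[1,T-1] \tag{1}$$

$$p_T\le(\overline P-\underline P)u_T \tag{2}$$

$$p_t\ge0\qquad t\in[1,T]. \tag{3}$$

The switching logic, the minimum up and down times, and the variable bounds are

$$u_t-u_{t-1}=v_t-w_t\qquad t\in[2,T] \tag{4}$$

$$\sum_{i=t-TU+1}^{t}v_i\le u_t\qquad t\in[TU+1,T] \tag{5}$$

$$\sum_{i=t-TD+1}^{t}w_i\le 1-u_t\qquad t\in[TD+1,T] \tag{6}$$

$$0\le u_t,v_t,w_t\le1\qquad t\in[1,T]. \tag{7}$$

### 3.2 Slow-start units

A slow-start unit has $SU=SD=\underline P$ and, for $t\in[1,T]$,

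$$\widehat p_t=\underline P(u_t+v_{t+1})+p_t+\sum_{i=1}^{SU^D}P_i^{SU}v_{t-i+SU^D+2}+\sum_{i=2}^{SD^D+1}P_i^{SD}w_{t-i+2} \tag{8}$$

$$e_t=\underline P u_t+\frac{p_t+p_{t-1}}2+\sum_{i=1}^{SD^D}\frac{P_{i+1}^{SD}+P_i^{SD}}2w_{t-i+1}+\sum_{i=1}^{SU^D}\frac{P_{i+1}^{SU}+P_i^{SU}}2v_{t-i+SU^D+1}. \tag{9}$$

### 3.3 Quick-start units

A quick-start unit has, for $t\in[1,T]$,

$$\widehat p_t=\underline P(u_t+v_{t+1})+p_t \tag{10}$$

$$e_t=\frac{\underline P(2u_t+v_{t+1}+w_t)+p_{t-1}+p_t}2. \tag{11}$$

## 4 Convex hull proof

We first check that the generation limits define facets when $\overline P>\underline P$, a fact that the later proofs do not use. We then show that (1)–(7) describe the convex hull, and finally add the equations for slow- and quick-start units.

By (4), a point can be specified either by $(u,v,p)$ or by $(u_1,v,w,p)$. Each list determines the other linearly, and we use them interchangeably.

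**Definition 1** Let $\overline D_T\subseteq\mathbb R^{3T-1}$ be the set of points satisfying (1)–(7). Let $\overline C_T$ be the convex hull of the points of $\overline D_T$ with $u$ and $v$ binary.

**Proposition 1** *If $\overline P>\underline P$, then $\overline D_T$ is full dimensional and each of the inequalities (1)–(3) defines a facet of it.*

*Proof* Take $u_t=1/2$ for all $t$ and $v_t=w_t=1/(4T)$ for $t\in[2,T]$. Then (4) holds, and the upper bound on each $p_t$ is at least $(\overline P-\underline P)/4>0$. With each $p_t$ at half its upper bound, all the inequalities defining $\overline D_T$ are strict, so the point is interior. Moving a single $p_t$ to either of its bounds makes that inequality tight and leaves the others strict. Hence that inequality defines a facet. ∎

The convex hull theorem rests on one lemma.

**Lemma 1** *Consider the system of $n$ rows*

$$0\le x_k\le f_k(x_1,\dots,x_{k-1})\qquad k\in[1,n],$$

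*where each $f_k$ is affine and is nonnegative whenever the first $k-1$ rows hold. Call a solution a* corner *if every $x_k$ equals one of its two bounds. Then every solution is a convex combination of corners.*

*Proof* We use induction on $n$, the case $n=0$ being trivial. Write a solution as $(x,\lambda f_n(x))$ with $x\in\mathbb R^{n-1}$ and $0\le\lambda\le1$. By induction, $x$ is a convex combination $\sum_j\mu_jx^j$ of corners of the first $n-1$ rows. Since $f_n$ is affine,

$$\bigl(x,\lambda f_n(x)\bigr)=\sum_j\mu_j\Bigl[(1-\lambda)\,\bigl(x^j,0\bigr)+\lambda\,\bigl(x^j,f_n(x^j)\bigr)\Bigr].$$

The points on the right are corners, because $f_n(x^j)\ge0$. ∎

**Theorem 1** *For parameters as in Sect. 2.1, in particular $TU\le T-1$, we have $\overline C_T=\overline D_T$.*

*Proof* Since $\overline D_T$ is convex, only $\overline D_T\subseteq\overline C_T$ needs proof. We may assume $TD\le T-1$. Otherwise (6) is an empty family, and we put $TD=0$, for which (6) merely repeats $u_t\le1$.

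Denote the slacks of (5) and (6), now for every $t\in[1,T]$, by

$$a_t=u_t-\sum_{i=t-TU+1}^{t}v_i,\qquad b_t=1-u_t-\sum_{i=t-TD+1}^{t}w_i .$$

Then $a_1=u_1$, $b_1=1-u_1$ and, by (4),

$$a_t=a_{t-1}+v_{t-TU}-w_t,\qquad b_t=b_{t-1}+w_{t-TD}-v_t\qquad t\in[2,T]. \tag{12}$$

Given (4), constraints (5)–(7) are equivalent to

$$a_t,\ b_t,\ v_t,\ w_t\ge0\qquad t\in[1,T]. \tag{13}$$

Indeed, if (5)–(7) hold, then (12) gives $a_1\ge\dots\ge a_{TU+1}\ge0$ and $b_1\ge\dots\ge b_{TD+1}\ge0$, which covers the periods omitted from (5) and (6). Conversely, (13) contains (5) and (6). It also gives $v_t\le u_t\le1$, hence $w_{t+1}\le u_t$ by (4), and so (7) holds.

Now order the variables as

$$u_1,\ w_2,\ v_2,\ \dots,\ w_T,\ v_T,\ p_1,\ \dots,\ p_T .$$

Substituting (12) into (13) and regrouping (1)–(3), we find that $\overline D_T$ is defined by

$$
\begin{aligned}
0&\le u_1\le1\\
0&\le w_t\le a_{t-1}+v_{t-TU} && t\in[2,T]\\
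0&\le v_t\le b_{t-1}+w_{t-TD} && t\in[2,T]\\
0&\le p_t\le(\overline P-\underline P)(u_t-w_{t+1})+(SD-\underline P)w_{t+1}+(SU-\underline P)v_{t+1} && t\in[1,T].
\end{aligned}
\tag{14}
$$

As $u_t=u_1+\sum_{i=2}^t(v_i-w_i)$, each upper bound is an affine function of earlier variables. Each of its terms is nonnegative when the earlier rows hold. For $w_t$ and $v_t$, those rows state that $a_{t-1}$, $b_{t-1}$ and the earlier variables are nonnegative. For $p_t$, they include all of (13), which gives $u_t-w_{t+1}\ge0$.

By Lemma 1, every point of $\overline D_T$ is a convex combination of corners of (14). At a corner, $u_1\in\{0,1\}$, and $w_2,v_2,\dots,w_T,v_T$ are integers in turn, because their bounds have integer coefficients and constant terms. So $u$ is integral too, and $u,v$ are binary by (7). ∎

**Definition 2** Let $\overline S_T$ be the set of $(u,v,p,\widehat p,e)\in\mathbb R_+^{5T-1}$ satisfying (1)–(9) with $SU=SD=\underline P$. Let $\overline Q_T$ be the set of those satisfying (1)–(7), (10) and (11).

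**Theorem 2** *Under the assumptions of Theorem 1, each of $\overline S_T$ and $\overline Q_T$ is the convex hull of its points with $u,v$ binary. In particular, $u$ and $v$ are binary at every vertex.*

*Proof* The right-hand sides of (8)–(11) are linear and are nonnegative on $\overline D_T$. Each set is therefore the image of the corresponding $\overline D_T$ under a linear map $(u,v,p)\mapsto(u,v,p,\widehat p,e)$. Such a map preserves convex combinations and leaves $u,v$ unchanged, so the claim follows from Theorem 1. ∎

Theorems 1 and 2 are Theorems 4 and 5 of [7]. Since $\overline C_T=\overline D_T$, Proposition 1 also recovers Proposition 1 and Theorems 1–3 of [7], without a table of affinely independent points.

## 5 Numerical examples

### 5.1 A three-period unit

For $T=3$, $TU=2$ and $TD=1$, the commitment rows of (14) are

$$0\le u_1\le1,\qquad 0\le w_2\le u_1,\qquad 0\le v_2\le1-u_1,$$

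$$0\le w_3\le u_1-w_2,\qquad 0\le v_3\le1-u_1-v_2+w_2 .$$

Choosing a bound in each row in turn gives the schedules $u=000,\ 001,\ 011,\ 100,\ 101,\ 110,\ 111$. Only $010$ is missing, and it violates the minimum up time.

### 5.2 The condition on the minimum up time

Let $T=TU=TD=2$, $\underline P=SU=1$, $SD=2$ and $\overline P=3$. The families (5) and (6) are empty, and (1) and (3) give $0\le p_1\le2u_1-w_2$. Every solution with $u,v$ binary therefore satisfies $w_2\le u_1$. The point $u_1=u_2=1/2$, $v_2=w_2=1$, $p=0$ lies in $\overline D_T$ and violates this inequality, so $\overline C_T\ne\overline D_T$.

Thus the condition $TU\le T-1$, left implicit in [7], cannot be omitted from Theorem 1. It costs nothing in modeling: $TU=T-1$ already keeps a unit that starts within the horizon up until its end.

## 6 Conclusion

When the minimum up time is shorter than the horizon, the basic constraints of a power-based unit are equivalent to the triangular system (14). Splitting each variable between its two bounds expresses every fractional solution as a convex combination of feasible schedules. This proves the convex hull descriptions of [7] for slow- and quick-start units, with the minimum up/down time polytope handled in the same step. As in [7], the result does not cover ramping limits or constraints that couple several units.
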